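# A Rotation Invariance Approach to Sparse PCA Clustering

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When a Gaussian mixture has far more features than observations, the few features that separate the classes can be swamped by the rest. Jin and Wang [5] address this with IF-PCA, which screens the features before applying spectral clustering. Cai and Zhang [3] obtain the same error bound for a method built on the sparse principal component analysis (SPCA) procedure of [2]. In both papers the observations are independent given the labels $y_1,\dots,y_n\in\{1,\dots,K\}$, with

$$X_i\sim N_p(\bar\mu+\mu_{y_i},\Sigma).$$

Here $\Sigma$ is an unknown positive diagonal matrix and $\sum_i\mu_{y_i}=0$. The vectors $\mu_1,\dots,\mu_{K-1}$ are sparse and linearly independent. As in [5], the labels are held fixed. In matrix form,

$$X=1_n\bar\mu^\top+(LM+G)\Sigma^{1/2},\tag{1}$$

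where $L\in\mathbb R^{n\times K}$ has rows $e_{y_i}^\top$, $M\in\mathbb R^{K\times p}$ has rows $\mu_a^\top\Sigma^{-1/2}$, and $G$ has i.i.d. $N(0,1)$ entries.

This note gives a direct proof of the main result of [3], its Theorem 1. The original proof adapts the risk bound for group-sparse regression in Theorem 6 of [2] and imports a remainder estimate from the appendix of [5]. It then passes from the regression coefficients to the right singular subspace, from there to the left singular subspace by Wedin's theorem, and finally to the labels by an argument from [5].

We show that the regression analysis and the estimation of the right singular subspace can be removed. The method is a power iteration step on a selected set of features. By rotation invariance, the useless features in that set nearly preserve the subspace from which the step starts, and that subspace is already accurate. It is therefore unnecessary to know how many of them are selected. The only probabilistic tool is Gaussian concentration. The proof covers all positive values of the penalty parameters and dispenses with three assumptions of [3].

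Several ingredients come from earlier work. Thresholded power steps are analyzed in [8, 10]. The uniform bound in Step 1 below follows Milman's proof of Dvoretzky's theorem [9], and the $k$-means count in Step 4 is that of [6, Lemma 5.3]. Among later results on sparse clustering, [7] obtains an exponential rate for a different, semidefinite procedure with two symmetric classes and $\Sigma=I$. Theorem 7.4 of [4] treats screening followed by PCA when the signal dominates the noise in the selected columns, a condition that may fail here.

Section 2 states and proves the theorem. Section 3 discusses other selection rules and the limits of the argument.

## 2 The Clustering Error of the SPCA Method Given in [3]

Put $m=K-1$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_i$ for the $i$-th largest singular value, and $\mathcal O(a,m)$ for the set of $a\times m$ matrices with orthonormal columns. The submatrices $A_J$ and $A_{J*}$ consist of the columns and of the rows indexed by $J$, respectively, and $\operatorname{supp}(A)$ is the set of nonzero rows. Let $J_1$ be the set of useful features, that is, of nonzero columns of $M$, and let $J_0$ be its complement.

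Let $P=I_n-n^{-1}1_n1_n^\top$. Centering each column of $X$ and dividing it by its sample standard deviation gives the normalized data matrix $W$. By (1),

$$W_j=\frac{\sqrt{n-1}}{\ell_j}(LM+PG)_j,\qquad \ell_j=\|(LM+PG)_j\|.$$

Since $\mathbb E\ell_j^2=\|(LM)_j\|^2+n-1$, the diagonal matrix $\Lambda$ with $\Lambda_{jj}=\sqrt{(n-1)/\mathbb E\ell_j^2}$ has entries at most 1, with equality on $J_0$. The signal matrix has rank $m$, and we write its singular value decomposition as

$$S=LM\Lambda=UDV^\top,\qquad d=\sigma_m(D).$$

Algorithm 1 is the method of [3] with two misprints corrected: line 4 is a minimization, and line 6 uses $K$ clusters. Line 3 is an equivalent form of the definition of $Y$ in [3]. If a matrix to be orthonormalized has rank less than $m$, the output may be arbitrary.

---

**Algorithm 1** The SPCA clustering method of [3]

**Input:** $W$ and constants $\beta,\delta>0$. **Output:** labels $\hat y$.

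1. Draw $\tilde Z\in\mathbb R^{n\times p}$ with i.i.d. $N(0,1)$ entries, independently of $X$. Set $W^0=W+\tilde Z$ and $W^1=W-\tilde Z$.
2. Compute an initial estimator $\hat V_0\in\mathcal O(p,m)$.
3. Let $Q\in\mathcal O(n,m)$ hold the left singular vectors of $B=W^0\hat V_0$. Set $Y=(W^1)^\top Q/\sqrt2$.
4. With $t_i=m+\sqrt{2m\beta\log(ep/i)}+\beta\log(ep/i)$, let $\hat\Theta\in\mathbb R^{p\times m}$ minimize
$$\|Y-\Theta\|_F^2+(1+\delta)^2\sum_{i\le|\operatorname{supp}(\Theta)|}t_i.$$
5. Orthonormalize $\hat\Theta$ to get $\hat V$, and then $W\hat V$ to get $\hat U$.
6. Let $\hat y$ minimize the $k$-means criterion with $K$ clusters for the rows of $\hat U$.

---

We need only two facts about line 4.

**(a)** $\hat\Theta$ keeps some number of the longest rows of $Y$ and sets the others to zero. Indeed, the penalty depends only on the number of nonzero rows and increases with it.

**(b)** Every discarded row has squared norm at most $(1+\delta)^2t_1=O(\log p)$. Otherwise, restoring that row would lower the objective.

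The conditions of Theorem 1 in [3] include $n=p^\theta$ and sparsity $p^{1-v}$, for fixed $\theta,v\in(0,1)$. With $s'=p^{1-v}+p^{1-q}+\log p$ for a fixed $q>0$, and with class sizes $n_1,\dots,n_K$, they imply

$$K\text{ is fixed},\quad n\le p,\quad \min_a n_a\ge c_0n,\quad |J_1|\le Ks',\quad \sigma_1(D)\le cd,\tag{2}$$

for constants $c_0,c>0$. The rate in that theorem is

$$err_p=\rho_2\left[\frac{1+\sqrt{p^{1-v\wedge q}/n}}{\|\kappa\|}+p^{-\frac{(\sqrt r-\sqrt q)_+^2}{2K}}+\sqrt{p^{v-1}+\frac{p^{(v-q)_+}}{n}}\,\sqrt{\rho_1}\right].$$

In this notation from [5], $\|\kappa\|^2=\|LM\|_F^2/n$, and $\rho_2$ is the ratio of $\|\kappa\|^2$ to the smallest nonzero eigenvalue of $SS^\top/n$. Thus $\rho_2=n\|\kappa\|^2/d^2\ge1$. The last two summands, which involve further parameters $r$ and $\rho_1$ of [5], are nonnegative and will not be needed. Let $\operatorname{Hamm}^*_p(\hat y,y)$ be the number of wrong labels, minimized over permutations of the classes.

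**Theorem 1** *Assume (2) and fix any $\beta,\delta>0$. Let $\hat V_0$, which may depend on $X$ and $\tilde Z$ in any way, satisfy*

$$|\operatorname{supp}(\hat V_0)|\le s'\quad\text{and}\quad\sigma_m(\hat V_0^\top V)\ge1/2.\tag{3}$$

*Put $\epsilon=\sqrt{(n+s')\log p}\,/\,d$. Then the output of Algorithm 1 satisfies*

$$\mathbb E\Big[\frac1n\operatorname{Hamm}_p^*(\hat y,y)\Big]\le C\epsilon\log^2p\le C'(\log p)^{5/2}\,err_p,$$

*where $C$ and $C'$ depend only on $K,c_0,c,\beta,\delta,v$. If (3) fails with probability $\eta$, the bounds hold with $\eta$ added.*

This contains Theorem 1 of [3], which asserts the bound $err_p$ up to a polylogarithmic factor. Its further assumptions $\rho_2\lesssim\|\kappa\|^2$, $p^{1-v}\log p\lesssim n$ and $\lambda\gtrsim\sqrt{(\log p)/n}$, with $\lambda$ the signal level there, are not used.

*Proof:* Since $\rho_2\ge1$ and $s'\lesssim p^{1-v\wedge q}$,

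$$\epsilon=\frac{\sqrt{\rho_2(1+s'/n)\log p}}{\|\kappa\|}\lesssim\sqrt{\log p}\;err_p,$$

which is the second inequality. For the first, we may assume that $\epsilon\log^2p$ is below a sufficiently small constant, since the error rate is at most 1. The columns of $S$ have squared norm at most $n$, so $d^2\le Kns'$. Hence

$$1/p\le1/n\lesssim\sqrt{(\log p)/n}\lesssim\epsilon.\tag{4}$$

Below, $C$ may change from line to line, and $O(a)$ denotes a matrix of spectral norm at most $Ca$. For matrices with $m$ columns, the spectral and Frobenius norms agree up to a constant factor. There are four steps, and only the first involves probability.

**Step 1.** Concentration.

A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-t^2/2}$ [1, Theorem 5.6]. In particular, its variance is bounded by an absolute constant. For $A\in\mathcal O(2n,m)$ and $0\le k\le|J_0|$, define

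$$H=\begin{pmatrix}G\\-\tilde Z\end{pmatrix}\in\mathbb R^{2n\times p},\qquad f_k(A)=\max_{J\subset J_0,\ |J|=k}\|H_J^\top A\|_F.$$

For fixed $A$, the matrix $H^\top A$ has i.i.d. $N(0,1)$ entries, and $f_k(A)$ is a 1-Lipschitz function of it. So the mean $a_k=\mathbb Ef_k(A)$ does not depend on $A$. Bounding each entry by the largest in absolute value gives $a_k\lesssim\sqrt{k\log p}$.

By comparing volumes, $\mathcal O(2n,m)$ contains a $1/p$-net in Frobenius norm with at most $(1+2\sqrt m\,p)^{2nm}$ points. Take a union bound over this net and over $k$, with $t=C\sqrt{n\log p}$. Moving $A$ to the nearest net point changes $f_k(A)$ by at most $\|H\|_F/p$, which is bounded with probability $1-O(1/p)$. Thus, with probability $1-O(1/p)$,

$$|f_k(A)-a_k|\lesssim\sqrt{n\log p}\qquad\text{for all }k\text{ and all }A\in\mathcal O(2n,m).\tag{5}$$

The same argument applies with $\{1,\dots,p\}$ in place of $J_0$. Since $\|H_J\|\le\max_A\|H_J^\top A\|_F$, it gives

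$$\|H_J\|\lesssim\sqrt{(n+|J|)\log p}\qquad\text{for all }J\subset\{1,\dots,p\}.\tag{6}$$

Finally, each $\ell_j$ is 1-Lipschitz in $G$ and so has bounded variance. With probability $1-O(1/p)$, every $\ell_j$ is therefore within $C\sqrt{\log p}$ of $(\mathbb E\ell_j^2)^{1/2}\ge\sqrt{n-1}$. By (4), this gives $\ell_j^2\ge n/2$ and

$$W=(S+PG\Lambda)(I_p+\Xi),\qquad\Xi\text{ diagonal},\quad\|\Xi\|\lesssim\epsilon.\tag{7}$$

From now on we assume (3) and (5)–(7). The excluded event has probability at most $\eta+C\epsilon$.

**Step 2.** The starting subspace and the useful features.

By (6), (7) and $\|S\|\le cd$, each of $W_J$, $W^0_J$ and $W^1_J$ equals $S_J+O(\epsilon d)$ whenever $|J|\le Ks'$.

First take $J=\operatorname{supp}(\hat V_0)$. Then $B=S\hat V_0+O(\epsilon d)$, and $\sigma_m(S\hat V_0)\ge d/2$ by (3). Let $\Pi=I_n-UU^\top$. Since $\Pi S=0$ and $PU=U$,

$$\|\Pi Q\|\le\frac{\|\Pi B\|}{\sigma_m(B)}\lesssim\epsilon,\qquad PQ=Q+O(\epsilon),\qquad\sigma_m(U^\top Q)\ge\frac12.\tag{8}$$

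Next take $J=J_1$. By (b),

$$\sqrt2\,\hat\Theta_{J_1*}=\sqrt2\,Y_{J_1*}+O(\sqrt{s'\log p})=S_{J_1}^\top Q+O(\epsilon d).$$

As $S$ vanishes outside $J_1$, it follows that

$$\sqrt2\,W_{J_1}\hat\Theta_{J_1*}=SS^\top Q+O(\epsilon d^2).\tag{9}$$

**Step 3.** The useless features nearly preserve $\operatorname{span}(Q)$.

Let $\hat J=J_0\cap\operatorname{supp}(\hat\Theta)$ and $k=|\hat J|$, and set

$$N=d^2+k\log p,\qquad\bar Q=\frac1{\sqrt2}\begin{pmatrix}Q\\Q\end{pmatrix},\qquad\Gamma=H_{\hat J}H_{\hat J}^\top,\qquad\Omega=\bar Q^\top\Gamma\bar Q.$$

If $k=0$, then $\Gamma=0$. Note that $\bar Q\in\mathcal O(2n,m)$ and $\sqrt{n\log p}\le\epsilon\sqrt N$, and that $\|\Omega\|\le\|\Gamma\|\lesssim N$ by (6). Uniformly over $J\subset J_0$ with $|J|=k$, (6)–(8) give

$$W_J=PG_J+O(\epsilon\sqrt N),\qquad Y_{J*}=H_J^\top\bar Q+O(\epsilon\sqrt N).\tag{10}$$

By (a), $\hat J$ maximizes $\|Y_{J*}\|_F$ among these sets. It therefore attains the maximum defining $f_k(\bar Q)$ up to an error $C\epsilon\sqrt N$. Together with (5), this shows that for every $A\in\mathcal O(2n,m)$,

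$$\|H_{\hat J}^\top A\|_F\le f_k(A)\le f_k(\bar Q)+C\epsilon\sqrt N\le\|H_{\hat J}^\top\bar Q\|_F+2C\epsilon\sqrt N.$$

Squaring yields the key inequality

$$\operatorname{tr}(A^\top\Gamma A)\le\operatorname{tr}(\bar Q^\top\Gamma\bar Q)+C\epsilon N.\tag{11}$$

That is, $\bar Q$ nearly solves the PCA problem for the noise that it selected.

Fix a unit vector $u\in\operatorname{span}(\bar Q)$. Let $E=\operatorname{span}(u)\oplus\operatorname{span}(\bar Q)^\perp$, which has codimension $m-1$ in $\mathbb R^{2n}$. Let $\nu$ be the maximum of $w^\top\Gamma w$ over unit vectors $w\in E$. Extend $u$ to an orthonormal basis of $\operatorname{span}(\bar Q)$, replace $u$ by a maximizing $w$, and use the resulting matrix as $A$ in (11). This gives

$$0\le\nu-u^\top\Gamma u\le C\epsilon N.$$

We draw two conclusions. First, the compression of $\Gamma$ to $E$ is positive semidefinite with norm $\nu$. It maps $u$ to the orthogonal sum $(u^\top\Gamma u)u+(I_{2n}-\bar Q\bar Q^\top)\Gamma u$. Hence

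$$\|(I_{2n}-\bar Q\bar Q^\top)\Gamma u\|^2\le\nu^2-(u^\top\Gamma u)^2\lesssim\epsilon N^2.$$

Second, $\|H_j\|^2\ge\ell_j^2\ge n/2$ for $j\in J_0$. Splitting the trace between $E$ and $E^\perp$ gives

$$kn/2\le\operatorname{tr}\Gamma\le2n\nu+(m-1)\|\Gamma\|,$$

so $u^\top\Gamma u\ge k/4-C\epsilon N$ by (4). As $u$ was arbitrary, we have shown that

$$\Gamma\bar Q=\bar Q\Omega+O(\sqrt\epsilon N),\qquad\Omega\succeq(k/4-C\epsilon N)I_m.\tag{12}$$

The first $n$ rows of $\Gamma\bar Q$ form the matrix $G_{\hat J}H_{\hat J}^\top\bar Q$. So (10), (12) and $PQ=Q+O(\epsilon)$ imply

$$\sqrt2\,W_{\hat J}\hat\Theta_{\hat J*}=\sqrt2\,PG_{\hat J}H_{\hat J}^\top\bar Q+O(\epsilon N)=Q\Omega+O(\sqrt\epsilon N).\tag{13}$$

**Step 4.** The clustering error.

Adding (9) and (13) gives

$$T:=\sqrt2\,W\hat\Theta=SS^\top Q+Q\Omega+O(\sqrt\epsilon N).$$

By (8), $\|\Pi T\|\lesssim\sqrt\epsilon N$. By (8) and (12), every unit vector $x\in\mathbb R^m$ satisfies

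$$\|Tx\|\ge x^\top Q^\top Tx\ge\frac{d^2+k}{4}-C\sqrt\epsilon N\ge\frac{N}{8\log p},$$

because $\sqrt\epsilon\log p$ is small. Thus $T$ and $\hat\Theta$ have rank $m$, and $\hat U$ is an orthonormal basis of $\operatorname{span}(T)$. Consequently,

$$\gamma:=\|\Pi\hat U\|\le\frac{\|\Pi T\|}{\sigma_m(T)}\lesssim\sqrt\epsilon\,\log p.\tag{14}$$

The matrix $UU^\top+n^{-1}1_n1_n^\top$ is the orthogonal projection onto $\operatorname{span}(L)$. So the rows of $U$ are constant on each class, and rows from classes $a\ne b$ are at squared distance $1/n_a+1/n_b\ge4/n$. Let $U^*=UU^\top\hat U$. Its rows are also constant on each class. Since $\sigma_m(U^\top\hat U)\ge1/2$ by (14), its rows from different classes are at least $n^{-1/2}$ apart.

Let the $i$-th row of $\hat C$ be the $k$-means center assigned to observation $i$. As $U^*$ has only $K$ distinct rows, the optimality of $\hat C$ gives

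$$\|\hat C-U^*\|_F\le\|\hat C-\hat U\|_F+\|\hat U-U^*\|_F\le2\|\hat U-U^*\|_F\le2\sqrt m\,\gamma.$$

Call $i$ good if $\|\hat C_{i*}-U^*_{i*}\|<\frac12n^{-1/2}$. At most $16m\gamma^2n<c_0n$ indices are not good, so every class contains a good index. Good indices from different classes cannot share a center. There are only $K$ centers, so the good indices of each class all share one. Hence $\hat y$ agrees with $y$ on the good indices, up to a permutation of the classes, and

$$\frac1n\operatorname{Hamm}_p^*(\hat y,y)\le16m\gamma^2\lesssim\epsilon\log^2p.$$

Adding the probability of the event excluded in Step 1 completes the proof. ∎

## 3 General Selection Rules

The penalty entered the proof only through (a) and (b). Theorem 1 therefore holds when line 4 is replaced by hard thresholding of the row norms of $Y$ at any level between $0$ and $C\sqrt{\log p}$, even a level chosen from the data. At level zero no feature is discarded, and $\hat V$ may estimate $V$ poorly. Given an initializer satisfying (3), the clustering guarantee thus does not rely on the optimality of the SPCA estimator. The construction of such an initializer is the subject of a separate result, Theorem 2 of [3], which we have not revisited.

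The subspace bound (14) is of order $\sqrt{err_p}$ up to logarithms, which is weaker than the intermediate bound of order $err_p$ in the proof in [3]. It suffices because the clustering error is quadratic in $\gamma$. On the event that only $k\lesssim n+s'$ useless features are kept, Step 3 can be omitted. In that case (6) and (7) bound the left side of (13) by $C\epsilon^2d^2$, so $T=SS^\top Q+O(\epsilon d^2)$. Step 4 then gives $\gamma\lesssim\epsilon$ and an error rate of at most $C\epsilon^2$. We leave open whether this faster rate holds, up to logarithms, for every rule satisfying (a) and (b).
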